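# Gaussian Observation Subset Selection on Polytrees and Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Radovilsky and Shimony showed how to choose measurements that nearly minimize the worst posterior variance in a Gaussian *Bayesian network* (BN) shaped as an out-tree. We ask whether this remains possible when the network has loops but is still tree-like, if necessary by exceeding the measurement budget.

The boundary lies between treewidth one and two of the underlying undirected graph. For polytrees we give a fully polynomial approximation scheme that respects the budget. For series-parallel networks with $n$ nodes, a given subset of which is measurable, we show that even a much larger budget does not help. Fix $0<\delta<1$. Unless NP has quasi-polynomial algorithms, no polynomial-time algorithm can distinguish two cases: the budget suffices to remove almost all the variance, or $2^{(\log n)^{1-\delta}}$ times the budget removes almost none. This holds with one hypothesis variable, unit costs, unit noise variances, and arc weights in $\{-1,1,2\}$.

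## 1 Introduction

A monitoring system can seldom measure the quantities of interest directly. It measures related quantities, each at some cost, and infers the rest from a statistical model. In *Gaussian observation subset selection* (GOSS) the model is a linear Gaussian BN. The measurements are chosen in advance, within a budget, to minimize the largest posterior variance of a hypothesis variable. Radovilsky and Shimony [12] gave an approximation scheme for out-trees. It summarizes each subtree by a short *performance profile*, a table of the precisions obtainable at each cost.

Algorithms of this kind often extend from trees to bounded treewidth. For GOSS the prospects look good, since a Gaussian subnetwork affects its surroundings only through a small precision matrix. One might also expect a few extra measurements to make up for any error in rounding that matrix. This suggests a question: *does GOSS admit an approximation algorithm on networks of bounded treewidth, at least when the budget may be exceeded?*

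We show that, under standard complexity assumptions, the answer is negative already when the underlying undirected graph has treewidth two. We first build series-parallel linear systems in which a single coefficient encodes a whole truth assignment, and in which cheating is expensive (Section 3). We then turn these systems into Gaussian BNs. Unless NP has quasi-polynomial algorithms, this rules out any useful approximation even with $2^{(\log n)^{1-\delta}}$ times the budget (Section 4.1). Finally, we give a fully polynomial approximation scheme for the remaining case of treewidth one, that is, for polytrees (Section 4.2).

## 2 Background

The *skeleton* of a BN is its graph with the arc directions ignored. A *polytree* is a BN whose skeleton is a forest. We call a graph *series-parallel* if its treewidth is at most two. Examples are cycles, ladders, and fans (a path together with a vertex adjacent to all of it). The class is closed under taking subgraphs, subdividing edges, and gluing two graphs along a vertex or an edge. Logarithms are to base 2.

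Our reductions use the NP-completeness of *Subset Sum* and the following form of the PCP theorem [3, 4]. There is a constant $0<\gamma<1$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses.

The scheme of [12] extends Zilberstein's *local compilation* [16]. Its error is additive in a truncated logarithm of the precision, and its running time is exponential in the branching factor. The same paper states that exact GOSS is NP-hard on trees.

Positive results beyond trees are known for related problems. Das and Kempe [5] approximate subset selection in regression when the covariance matrix has bounded bandwidth and is well conditioned. Mahalanabis and Štefankovič [9] minimize total variance on graphs of bounded treewidth, when every variable can be observed exactly. Their scheme is fully polynomial for Gaussian free fields, and for general fields its running time depends on the condition number. For discrete influence diagrams, bounded treewidth and bounded domains suffice for a fully polynomial scheme [10].

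The strong negative results known to us place no bound on treewidth. Hardness within $2^{(\log n)^{1-\delta}}$ was proved for minimizing violated equations or nonzero variables in linear systems [1, 2], and for sparse regression with a permitted residual [7]. Sensor selection for Kalman filtering has no constant-factor approximation unless P = NP [15]. We obtain the factor of [1, 2, 7] on series-parallel networks.

Several ingredients are borrowed. Encoding an assignment by residues modulo primes goes back at least to [14]. Amplifying a gap by substituting an instance into itself follows [2]. Our main gadget applies a two-dimensional Reed–Solomon code [13] recursively, in the spirit of concatenation [6]. The new step is to use this recursion as a robust test of integrality that fits in a series-parallel graph.

## 3 Composition of Linear Systems

This section studies a noise-free version of the selection problem. Noise is added in Section 4.

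**Definition 3.1** (Linear system). *A system is a finite set of real variables, each of which owns at most one homogeneous linear equation with integer coefficients. An equation involves at most three variables other than its owner, and need not involve its owner. Some variables are measurable, and one or two are terminals.*

The *graph* of a system joins each owner to the other variables of its equation. The system is *series-parallel* if this graph is series-parallel after the terminals, when there are two, are joined by an edge.

**Definition 3.2** (Cost profile). *A set $E$ of measurable variables determines a linear form $\varphi$ if $\varphi$ vanishes on every solution that vanishes on $E$. The least size of such a set is $\operatorname{cost}(\varphi)$.*

Equivalently, $E$ determines $\varphi$ if $\varphi$ is a linear combination of the equations and the variables in $E$. For terminals $P,Q$ we write $\operatorname{cost}(u,x)$ for the cost of $uP+xQ$, and call $(u,x)\in\mathbb R^2$ a *demand*. For a system $\mathcal S$ with one terminal $T$ we write $\operatorname{cost}(\mathcal S)=\operatorname{cost}(T)$.

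**Lemma 1** (Composition). *Extend disjoint systems $\mathcal S_1,\dots,\mathcal S_k$ by new unmeasurable variables, whose equations involve only new variables and terminals of the $\mathcal S_j$. For a form $\varphi$ in the new variables,*

$$\operatorname{cost}(\varphi)=\min\sum_j\operatorname{cost}_{\mathcal S_j}(\varphi_j).\tag{1}$$

*The minimum is over forms $\varphi_j$ in the terminals of $\mathcal S_j$ such that $\varphi=\sum_j\varphi_j$ follows from the new equations alone.*

*Proof.* Given such forms, the union of sets determining them determines $\varphi$.

Conversely, write $\varphi$ as a combination of the equations and the variables in $E$. Let $\varphi_j$ collect the terms contributed by the equations and measured variables of $\mathcal S_j$. A non-terminal variable of $\mathcal S_j$ occurs neither in $\varphi$ nor in any other term, so its coefficient in $\varphi_j$ is zero. Thus $\varphi_j$ is a form in the terminals, and the part of $E$ inside $\mathcal S_j$ determines it. The difference $\varphi-\sum_j\varphi_j$ is a combination of new equations. ∎

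### 3.1 Testing integrality

For a prime $p$, let $\mathbb Z_{(p)}$ be the ring of rationals whose reduced denominator is not divisible by $p$. A nonzero demand $(u,x)$ is *good* for $p$ if $u\ne0$ and $x/u\in\mathbb Z_{(p)}$. Every other nonzero demand is *bad*.

The next lemma gives a system that serves a very large range of integer demands cheaply. When $t$ is much larger than $l$, every bad demand costs almost twice as much.

**Lemma 2** (Integrality gadget). *Let $t\ge3$ and $l\ge0$ be integers, and put $N_l=(t+1)^2\,2^{2^l}$. There is an explicit series-parallel system $\mathcal G_l$ with two terminals, $O(t^{l+2})$ variables, and coefficients of $O(2^l+\log t)$ bits, such that:*

1. *$\operatorname{cost}(1,x)\le t^l$ for every integer $0\le x<N_l$;*
2. *every nonzero demand costs at least $(t-1)^l$;*
3. *every demand that is bad for some prime $p>t$ costs at least $2(t-1)^l$.*

*Proof.* The system $\mathcal G_0$ has terminals $P,Q$ and measurable variables $V_i$, $0\le i<N_0$. The variable $V_i$ owns the equation $V_i=P+iQ$. The empty set determines only the zero demand, and $\{V_i\}$ determines exactly the multiples of $(1,i)$. This gives all three properties. With the edge $PQ$, the graph consists of triangles glued along that edge.

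To build $\mathcal G_{l+1}$, take $t$ copies of $\mathcal G_l$, with terminals $P_j,Q_j$ for $1\le j\le t$. Put $K=(t+1)2^{2^l}$, so that

$$K^2=N_{l+1},\qquad (t+1)K=N_l.$$

Add variables $U_1,\dots,U_t$, $R_1,\dots,R_t$ and $Q$, with the equations below. Inside these equations, $U_0$, $R_0$ and $R_1$ are replaced by zero.

| Owner | Equation |
|---|---|
| $U_j$, $1\le j\le t$ | $U_j=U_{j-1}+P_j$ |
| $R_j$, $1\le j<t$ | $R_{j+1}-2R_j+R_{j-1}=Q_j$ |
| $R_t$ | $Q-R_t+R_{t-1}=Q_t$ |
| $Q$ | $R_t=(t-K)Q$ |

The terminals are $P=U_t$ and $Q$. The size bounds follow by induction.

To check the graph, replace each copy of $\mathcal G_l$ by the edge $P_jQ_j$. Apart from the vertex $Q$, what remains is a ladder with rails $U_1,\dots,U_t$ and $R_1,\dots,R_t$, and subdivided rungs $U_j,P_j,Q_j,R_j$. The vertex $Q$ and the edge $PQ$ add a path parallel to the last rung. This graph is series-parallel, and it stays so when the copies are glued back along the edges $P_jQ_j$.

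Next we compute the cost profile. The second row of the table gives $R_j=\sum_{i<j}(j-i)Q_i$ for $2\le j\le t$. Eliminating the rails therefore leaves exactly the relations

$$P=\sum_jP_j,\qquad Q=\sum_jQ_j,\qquad \sum_j(j-K)Q_j=0.$$

These imply $uP+xQ=\sum_j(u_jP_j+x_jQ_j)$ if and only if $u_j=u$ and $x_j=x+(j-K)b$ for all $j$, for some real $b$. By Lemma 1,

$$\operatorname{cost}_{\mathcal G_{l+1}}(u,x)=\min_{b\in\mathbb R}\ \sum_{j=1}^t\operatorname{cost}_{\mathcal G_l}\bigl(u,\;x+(j-K)b\bigr).\tag{2}$$

For property 1, write $x=a+Kb$ with integers $0\le a,b<K$. Each $x_j=a+jb$ is then an integer in $[0,N_l)$, so the sum in (2) is at most $t\cdot t^l$.

For properties 2 and 3, fix a nonzero demand $(u,x)$ and any real $b$.

- Suppose $u=0$. The affine function $j\mapsto x+(j-K)b$ is nonzero at $K$, so it has at most one root. At least $t-1$ of the demands $(0,x_j)$ are nonzero, and hence bad.
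- Suppose $u\ne0$. Then all $t$ demands are nonzero. If two of them, with indices $i\ne j$, are good for $p$, then $b/u=(x_i/u-x_j/u)/(i-j)$ lies in $\mathbb Z_{(p)}$, because $0<|i-j|<p$. Hence $x/u=x_j/u+(K-j)b/u$ also lies in $\mathbb Z_{(p)}$, and $(u,x)$ is good.

Thus a nonzero demand produces at least $t-1$ nonzero demands, and a demand bad for $p$ produces at least $t-1$ demands bad for $p$. Both properties follow by induction. ∎

The gadget already shows why a short performance profile need not exist. A set that determines $P+xQ$ for two values of $x$ also determines $Q$, which is a bad demand. For $l\ge1$ and $t=20l$, such a set has at least $1.9\,t^l$ elements. So a table that serves each integer $0\le x<N_l$ with fewer than $1.9\,t^l$ measurements needs more than $2^{2^l}$ entries. The gadget itself has size only $2^{O(l\log l)}$.

### 3.2 Encoding a formula

**Lemma 3** (Cost gap). *Put $\rho=1+\gamma/2$. Given a 3-CNF formula with $m$ clauses, $m$ sufficiently large, and an integer $s\ge1$, one can construct in time $m^{O(s\log\log m)}$ a series-parallel system $\mathcal S$ with one terminal, and an integer $k\ge1$, such that:*

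- *if the formula is satisfiable, then $\operatorname{cost}(\mathcal S)\le k$;*
- *if every assignment falsifies at least $\gamma m$ clauses, then $\operatorname{cost}(\mathcal S)\ge\rho^sk$.*

*Proof.* We begin with $s=1$. Set $L=\lceil2\log m\rceil$ and $t=\lceil4L/\gamma\rceil$. The formula has at most $3m$ variables. Assign them distinct primes, using the smallest primes above $t$. The product of these primes is $2^{O(m\log m)}$, which is less than $N_L$ for large $m$.

*Clauses.* Each clause gets a system with two new terminals $P,Q$. For its $i$-th literal, let $p_i$ be the prime of the literal's variable. Let $r_i=1$ if the literal is positive and $r_i=0$ otherwise. Attach a copy of $\mathcal G_L$ with terminals $P'_i,Q'_i$ through the equations

$$P'_i=P+r_iQ,\qquad Q'_i=p_iQ,$$

owned by new variables $W_i$ and $W'_i$ respectively. In the graph, the triangle $P,Q,W_i$ is glued along $PQ$. The cycle $W_i,P'_i,Q'_i,W'_i,Q$ is glued along $W_iQ$, and the gadget along $P'_iQ'_i$. Hence the clause system is series-parallel.

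By Lemma 1, its cost for the demand $(1,x)$ is the minimum of $\sum_i\operatorname{cost}_{\mathcal G_L}(u_i,x_i)$ subject to

$$\sum_i(u_i,\;r_iu_i+p_ix_i)=(1,x).\tag{3}$$

At least one demand $(u_i,x_i)$ must be nonzero. If exactly one is, it equals $(1,(x-r_i)/p_i)$.

*The formula.* Let $P_c,Q_c$ be the terminals of clause $c$, for $1\le c\le m$. Add variables $U_c$ and $R_c$, owning $U_c=U_{c-1}+P_c$ and $R_c=R_{c-1}+Q_c$, where $U_0=R_0=0$. One further variable owns the equation $R_m=0$. The terminal is $T=U_m$. The resulting system $\mathcal S_1$ is series-parallel by the same ladder argument as before.

The new equations amount to $T=\sum_cP_c$ and $\sum_cQ_c=0$. By Lemma 1,

$$\operatorname{cost}(\mathcal S_1)=\min_{x\in\mathbb R}\ \sum_{c=1}^m\operatorname{cost}_c(1,x).\tag{4}$$

Thus all clauses are presented with the same number $x$.

*Satisfiable formulas.* Fix a satisfying assignment. By the Chinese remainder theorem there is an integer $0\le x<N_L$ whose residue modulo each variable's prime is that variable's truth value. Every clause has a true literal, and for that literal $(x-r_i)/p_i$ is an integer in $[0,N_L)$. Lemma 2 gives $\operatorname{cost}(\mathcal S_1)\le k_1$, where $k_1=mt^L$.

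*Formulas far from satisfiable.* Fix any real $x$. Set a variable with prime $p$ to true exactly when $(x-1)/p\in\mathbb Z_{(p)}$. In that case $x/p\notin\mathbb Z_{(p)}$, because $1/p\notin\mathbb Z_{(p)}$. It follows that for every false literal, positive or negative, the demand $(1,(x-r_i)/p_i)$ is bad for $p_i$.

Every clause costs at least $(t-1)^L$. In a falsified clause, every solution of (3) has either two nonzero demands or one bad demand, so the clause costs at least $2(t-1)^L$. Since $(1-1/t)^L\ge1-\gamma/4$, equation (4) gives

$$\operatorname{cost}(\mathcal S_1)\ge(1+\gamma)m(t-1)^L\ge(1+\gamma)(1-\gamma/4)k_1\ge\rho k_1.$$

*Amplification.* To build $\mathcal S_s$, start from a copy of $\mathcal S_1$. For each of its measurable variables $V$, add a copy of $\mathcal S_{s-1}$ with terminal $T_V$, and a new variable owning $T_V=V$. Then declare $V$ unmeasurable. The copies are attached by bridges, so the system is series-parallel.

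Apply Lemma 1, counting the outer copy of $\mathcal S_1$ among the new variables. An identity $T=\sum_V\lambda_VT_V$ costs $\operatorname{cost}(\mathcal S_{s-1})$ for each nonzero $\lambda_V$. The least possible number of nonzero coefficients is $\operatorname{cost}(\mathcal S_1)$. Therefore $\operatorname{cost}(\mathcal S_s)=\operatorname{cost}(\mathcal S_1)^s$.

Take $\mathcal S=\mathcal S_s$ and $k=k_1^s$. The system $\mathcal S_1$ has $O(mt^{L+2})=m^{O(\log\log m)}$ variables, and all coefficients have $O(m^2)$ bits. The time bound follows. ∎

## 4 Observation Selection in Gaussian BNs

We now return to noisy networks. All input numbers are rational and written in binary. The notation is as follows:

- $X_1,\dots,X_n$ are the state variables. Each $X_i$ is a weighted sum of its parents plus independent Gaussian noise of variance $\sigma_i^2>0$.
- $\mathbf X_H$ and $\mathbf X_M$ are the sets of hypothesis and measurable variables.
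- For $X_i\in\mathbf X_M$, the test $Y_i$ is $X_i$ plus independent Gaussian noise of variance $1/\theta_i>0$.
- $\tau(E)=\sum_{Y_i\in E}\tau_i$ is the cost of a set $E$ of tests, where $\tau_i\ge0$.
- $B\ge0$ is the budget.

Posterior variances depend neither on the means nor on the observed values, so we take all means to be zero.

**Definition 4.1** (GOSS optimization problem). *Find a set $E$ of tests with $\tau(E)\le B$ that minimizes*

$$v(E)=\max_{X_i\in\mathbf X_H}\operatorname{Var}(X_i\mid E).$$

The reward in [12] is $\log(1/v(E))$, truncated to a given range and rescaled to $[0,1]$.

### 4.1 GOSS in series-parallel networks

Call an instance a *unit network* if it satisfies the following conditions:

1. The skeleton is series-parallel, and every node has at most four parents.
2. All arc weights lie in $\{-1,1,2\}$.
3. All $\sigma_i^2$, $\theta_i$ and $\tau_i$ equal 1.
4. There is a single hypothesis variable, denoted $H$.

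The moral graph of a unit network also has bounded treewidth. Adding the parents of each node to every bag containing that node turns a width-2 decomposition of the skeleton into a decomposition of the moral graph of width at most 14.

**Theorem 1** (Hardness of GOSS with extra budget). *Fix $0<\delta<1$ and put $\epsilon_n=2^{-n^{1-\delta}}$. For $g\ge1$, consider distinguishing the following cases, given a unit network with $n$ state variables and a budget $B$:*

- *Yes: some $E$ with $|E|\le B$ has $\operatorname{Var}(H\mid E)\le\epsilon_n\operatorname{Var}(H)$.*
- *No: every $E$ with $|E|\le gB$ has $\operatorname{Var}(H\mid E)\ge(1-\epsilon_n)\operatorname{Var}(H)$.*

*(a) For $g=1$ the problem is NP-hard.*

*(b) For any constant $g$ it has no polynomial-time algorithm, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

*(c) For $g=2^{(\log n)^{1-\delta}}$ it has no quasi-polynomial-time algorithm, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.*

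The posterior variance for a given $E$ can be computed exactly in polynomial time, so the theorem also applies to algorithms that output a set of tests. With a suitable truncation range, the two cases have rewards 1 and 0 in the sense of [12].

The proof rests on a conversion of linear systems into networks. The equations of a system may depend on one another cyclically, and we must remove these cycles without increasing the treewidth.

**Lemma 4** (Realization). *Fix $0<\delta<1$. From a series-parallel system $\mathcal S$ with one terminal, one can construct in polynomial time a unit network and a positive integer $F$ with the following properties, where $c=\operatorname{cost}(\mathcal S)$:*

1. *If $c$ is finite, some set $E$ of at most $F(c+1)-1$ tests has $\operatorname{Var}(H\mid E)\le\epsilon_n\operatorname{Var}(H)$.*
2. *Every set $E$ of fewer than $Fc$ tests has $\operatorname{Var}(H\mid E)\ge(1-\epsilon_n)\operatorname{Var}(H)$.*

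*Proof.* We first build an acyclic network without noise. Certain nodes, called *sources*, take arbitrary values. Every other node is a weighted sum of its parents.

*Removing cycles.* Write the system as $Ax=0$, where row $v$ of the square matrix $A$ is the equation owned by $v$, or zero if there is none. With $C=I+A$, the system reads $x=Cx$. Each row of $C$ has at most four nonzero entries.

Create a source $Z_{vw}$ for each nonzero entry $C_{vw}$, and one more source $H$. With $T$ the terminal of $\mathcal S$, define the nodes

$$X_v=\sum_wC_{vw}Z_{vw},\qquad D_{vw}=X_w-Z_{vw},\qquad D_0=X_T-H.\tag{5}$$

Here $D_{vw}$ is created only when $C_{vw}\ne0$. The nodes $D_{vw}$ and $D_0$ are the *differences*. If they all vanish, then $(X_v)_v$ solves the system and $H=X_T$. Conversely, for any solution $x$, the source values $Z_{vw}=x_w$ and $H=x_T$ give $X_v=x_v$ and make all differences vanish.

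*Equalizing costs.* Let $F$ be the number of differences plus one. For each measurable variable $v$ of $\mathcal S$, create sources $M_{v,1},\dots,M_{v,F-1}$ and $F$ nodes called the *shares* of $v$:

$$X_v-M_{v,1},\quad M_{v,1}-M_{v,2},\quad\dots,\quad M_{v,F-1}.$$

The shares sum to $X_v$. By choosing the new sources, they can be given any values with that sum. The measurable nodes of the network are the differences and the shares.

*Reducing weights.* Consider an arc $Z_{vw}\to X_v$, and let $|C_{vw}|$ have binary digits $1,b_1,\dots,b_d$, most significant first. Replace the arc by nodes

$$W_0=Z_{vw},\qquad W_i=2W_{i-1}+b_iZ_{vw}\quad(1\le i\le d),$$

and an arc $W_d\to X_v$ whose weight is the sign of $C_{vw}$. The value of $X_v$ is unchanged. All weights now lie in $\{-1,1,2\}$, and the absolute weights entering any node sum to at most 4.

*The skeleton.* Start from the graph of $\mathcal S$, placed on the nodes $X_v$. For $v\ne w$, equation (5) adds a path $X_v,Z_{vw},D_{vw},X_w$ parallel to an existing edge. For $v=w$ it attaches a triangle at $X_v$. The shares with their sources form pendant paths, as do $D_0$ and $H$. Weight reduction glues a fan along the edge $Z_{vw}X_v$. The skeleton is a subgraph of the result, so it is series-parallel.

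*Selection without noise.* Regard each node as a linear form in the sources.

Choose all $F-1$ differences, and all shares of $c$ variables that determine $T$. These are $F(c+1)-1$ nodes. If they vanish, then $(X_v)_v$ is a solution that vanishes on those $c$ variables, so $H=X_T=0$. Hence $H$ is a linear combination of the chosen nodes.

Now choose any set of fewer than $Fc$ measurable nodes. Fewer than $c$ variables have all their shares chosen, so some solution $x$ vanishes on these variables and has $x_T=1$. Realize $x$ with all differences zero. For every other measurable variable $v$, put the whole value $x_v$ on an unchosen share, and make all remaining shares zero. This gives source values $\xi$ with $\xi_H=1$ at which every chosen node vanishes.

Both certificates can be taken of bounded size. Let $n_0$ be the number of nodes so far. By adding isolated nodes we may assume that $n_0$ exceeds any required constant. The total weight of the directed paths between two nodes is an integer of absolute value at most $4^{n_0}$. The coefficients of the linear combination, and likewise the vector $\xi$, are thus solutions of consistent integer linear systems with at most $n_0$ unknowns and entries of at most that size. By Cramer's rule, they can be chosen with entries bounded in absolute value by

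$$\Lambda=(n_04^{n_0})^{n_0}=2^{O(n_0^2)}.$$

*Adding noise.* Put $h=n_0^{\lceil3/\delta\rceil}$. Make $H$ the last node of a new directed path of $h$ arcs, each of weight 2. Do the same for every other source, using $2h$ arcs. Give every node and every test independent noise of variance 1, and give every test cost 1.

The result is a unit network with $n\le n_0(2h+1)$ nodes. It follows that $h\ge n^{1-\delta}$, and so $2^{-h}\le\epsilon_n$. The former sources are independent. The variance of $H$ lies in $[4^h,2\cdot4^h]$, and every other former source has variance at least $16^h$.

For property 1, apply the linear combination found above to the tests of the chosen nodes. The result differs from $H$ by a combination of at most $2n_0$ independent unit noises, with coefficients of absolute value at most $n_0\Lambda4^{n_0}$. Since $h\ge n_0^3$,

$$\operatorname{Var}(H\mid E)\le2^{O(n_0^2)}\le2^h\le2^{-h}\operatorname{Var}(H).$$

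For property 2, define

$$\Psi=\sum_S\frac{\xi_S\,S}{\operatorname{Var}(S)},$$

where $S$ ranges over the former sources. The covariance of $\Psi$ with a chosen test equals the noise-free value of the tested node at $\xi$, which is zero. Also $\operatorname{Cov}(\Psi,H)=1$. The posterior mean of $H$ is linear in the chosen tests, so $H$ minus its posterior mean still has covariance 1 with $\Psi$. By the Cauchy–Schwarz inequality, $\operatorname{Var}(H\mid E)\ge1/\operatorname{Var}(\Psi)$. Finally,

$$\operatorname{Var}(\Psi)\operatorname{Var}(H)\le1+n_0\Lambda^2\,\frac{2\cdot4^h}{16^h}\le1+2^{-h}.$$

Hence $\operatorname{Var}(H\mid E)\ge(1-2^{-h})\operatorname{Var}(H)$. ∎

*Proof of Theorem 1.* In each part we produce a system $\mathcal S$ and an integer $k$, apply Lemma 4, and set $B=F(k+1)-1$. If $\operatorname{cost}(\mathcal S)\le k$, this gives a Yes instance.

(a) Take a *Subset Sum* instance with numbers $a_1,\dots,a_k$ and target $b$. Use unconstrained variables $Q,P_1,\dots,P_k$ and the following equations, each owned by its left-hand side:

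$$V_j=P_j,\qquad V'_j=P_j+a_jQ,\qquad U_j=U_{j-1}+P_j,\qquad T=U_k+bQ.$$

Here $U_0=0$, the terminal is $T$, and the $V_j$ and $V'_j$ are measurable. The graph is a subdivided fan with apex $Q$, together with pendant vertices.

A set determining $T$ must meet each pair $\{V_j,V'_j\}$. If it contains exactly one variable from each pair, all coefficients in the expression for $T$ must be 1. The numbers $a_j$ of the chosen $V'_j$ must then sum to $b$. Conversely, a subset summing to $b$ gives such a set. So the cost is $k$ if the instance is solvable, and at least $k+1$ otherwise. In the latter case $B<F\operatorname{cost}(\mathcal S)$, and we have a No instance with $g=1$.

(b) Apply Lemma 3 to a formula given by the PCP theorem. If the formula is far from satisfiable, then

$$F\operatorname{cost}(\mathcal S)\ge\rho^sFk\ge\tfrac12\rho^sF(k+1)>\tfrac12\rho^sB.$$

We therefore have a No instance for every $g\le\rho^s/2$. For constant $g$ a constant $s$ suffices, and the reduction takes time $m^{O(\log\log m)}$.

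(c) Use the same reduction with $s=\lceil(\log m)^{2/\delta}\rceil$. It takes quasi-polynomial time, and $\log n\le s(\log m)^2$ for large $m$. Since $s^\delta\ge(\log m)^2$,

$$(\log n)^{1-\delta}\le s\,(\log m)^{-2\delta}=o(s).$$

Thus $2^{(\log n)^{1-\delta}}\le\rho^s/2$ for large $m$. A quasi-polynomial algorithm applied to this instance runs in time quasi-polynomial in $m$. ∎

### 4.2 GOSS in polytrees

It remains to show that treewidth two is the smallest width at which such hardness occurs. We follow [12] in placing the messages, in both directions, on a logarithmic grid. Splitting each node into three-way junctions lets us handle several parents and any branching factor.

**Theorem 2** (Approximation of GOSS on polytrees). *Given a GOSS instance on a polytree and $0<\epsilon\le1$, one can find a set $E$ with $\tau(E)\le B$ and $v(E)\le(1+\epsilon)v(E^*)$, where $E^*$ is optimal. The running time is polynomial in the input length and $1/\epsilon$.*

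*Proof.* Delete arcs of weight zero, and replace each remaining arc by a *multiplier* vertex carrying its weight. For each $X_i$, use three-way *sum junctions* to add the weighted parents to a *noise leaf*. Then use three-way *equality junctions* to pass the result to the outgoing arcs, to a *probe leaf*, and, if $X_i$ is measurable, to a *test leaf*. This gives a forest with $n'=O(n)$ vertices.

Gaussian belief propagation is exact on this forest [8, 11]. Each directed edge carries a message variance in $(0,\infty]$, computed by the following rules:

- A noise leaf sends $\sigma_i^2$, and a probe leaf sends $\infty$.
- A test leaf sends $1/\theta_i$ if its test is selected, and $\infty$ otherwise.
- A multiplier of weight $a$ scales a forward message by $a^2$ and a backward message by $a^{-2}$.
- A junction that receives $y,z$ on two edges sends a message on the third. This is $y+z$ at a sum junction and $(1/y+1/z)^{-1}$ at an equality junction.

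The message arriving at the probe of $X_i$ is $\operatorname{Var}(X_i\mid E)$.

The rules at internal vertices are nondecreasing and homogeneous of degree one. A finite output of a junction lies between half the smallest and twice the largest of its finite inputs. Consequently, for all $E$, the finite messages lie in $[2^{-\ell},2^\ell]$, for a computable $\ell$ polynomial in the input length.

Put $\eta=\epsilon/(2n')$, so that $(1+\eta)^{n'}\le1+\epsilon$. Let the *grid* consist of $\infty$ and the integer powers of $1+\eta$ in $[2^{-\ell},2^{\ell+1}]$. It has $O(\ell n/\epsilon)$ points. A *certificate* is a set $E$ together with a grid label on every directed edge. Each label must be at least the value that the corresponding rule computes from the incoming labels.

By monotonicity, the labels of a certificate bound the true messages from above. Conversely, propagate the messages for $E^*$, rounding up to the grid after each step. By monotonicity and homogeneity, every label exceeds its true message by a factor of at most $(1+\eta)^{n'}$. So $E^*$ has a certificate in which all labels entering hypothesis probes are at most $(1+\epsilon)v(E^*)$.

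For each grid point $y$, compute a cheapest certificate whose labels entering hypothesis probes are at most $y$. To do this, root each component of the forest. For each edge and each pair of labels on it, store the least cost of a valid labeling of the subtree below. Every vertex has degree at most three, so its table is computed by enumerating at most six labels and, at a test leaf, the choice of whether to select the test.

Return the set found for the smallest $y$ whose cheapest certificate costs at most $B$. It satisfies $v(E)\le y\le(1+\epsilon)v(E^*)$. ∎

## 5 Summary

We located the boundary of approximability for Gaussian observation subset selection in terms of the treewidth of the skeleton. At width one there is a fully polynomial approximation scheme. At width two, no efficient algorithm guarantees a noticeable reduction in variance even with $2^{(\log n)^{1-\delta}}$ times a sufficient budget, unless NP has quasi-polynomial algorithms. The reason is that a separator of two real variables can carry an entire truth assignment, and a series-parallel network can check that assignment robustly.

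The hard networks have small parameters, but their covariance matrices are exponentially ill-conditioned and some of their nodes are unmeasurable. Theorem 1 therefore does not conflict with the schemes of [5, 9]. We leave two questions open. The first is whether part (b) holds assuming only P ≠ NP. The second is whether extra budget helps on networks of bounded pathwidth, where the branching recursion of Lemma 2 is unavailable.
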